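# Sharp Causal Bounds for Exposure Shifts under Unmeasured Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

A *shift-response function* (SRF) is the mean outcome after each unit's continuous exposure is moved from its observed value. Standard SRF estimators assume that every confounder is measured. We determine what can be concluded when this fails, under the continuous version of Tan's marginal sensitivity model. Our contributions are threefold.

First, we give closed-form bounds and prove that they are sharp for all *calibrated* shifts. This class contains the exposure-response function and every shift that only lowers a scalar exposure, including cutoffs and percent reductions. One confounder, the scaled exposure plus Laplace noise, is extremal for all such reductions at once.

Second, we locate the limit of this solution. For a compact exposure range and bounded outcomes with no mass at the conditional median, the formula is sharp at every sensitivity level *only* for calibrated shifts. For general shifts, computing the sharp bound is NP-hard, even with a scalar exposure.

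Third, for bounded data and known one-to-one shifts with a bounded density ratio, we give an estimator of the bound. It is asymptotically valid if either of two nuisance models is consistent, and efficient under second-order rate conditions.

We also obtain sharp bounds for scalar reductions under a Rosenbaum-type model, in variational form, and for percent reductions under the density-ratio sensitivity model.

## 1 Introduction

Doubly robust methods can now estimate the effects of policies that modify a continuous exposure [6, 12]. Tec et al. [21] brought these estimands to neural networks with TRESNET and applied it to the US air quality standard for PM₂.₅. They estimate that capping annual concentrations at 9 μg/m³ would have lowered mortality among Medicare recipients by about 4%.

That estimate assumes no unmeasured confounding, which the data cannot verify. A regulator therefore needs to know which effects remain possible under a given amount of confounding. Bounds must be *sharp* to answer this question. Otherwise, an interval containing zero may reflect only slack in the calculation.

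Shifts make sharpness difficult. A shift compares a continuum of pairs of exposure levels, and one confounder must serve all of them. Each pair has its own worst case, and these worst cases may be incompatible.

*Contributions.* Theorem 1 bounds the whole counterfactual distribution for every shift. It shows that the bounds are attained whenever a Lipschitz function measures, up to a sign, the distance moved by each unit. We call such shifts calibrated. Theorem 2 gives the converse for compact exposure ranges and bounded outcomes with no mass at the median. The obstruction is a maximum-cut problem, which Theorem 3 turns into a hardness result. Theorem 4 treats scalar reductions under Rosenbaum's odds-ratio restriction. Theorem 5 reduces estimation, for bounded data and known one-to-one shifts with overlap, to ordinary SRF estimation with a transformed outcome. Corollary 1 gives the exact range of effects of tightening a cutoff.

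*Related work.* For binary treatments, Tan [20] introduced the marginal sensitivity model and Dorn and Guo [8] found its sharp bounds. Dorn, Guo and Kallus [9] constructed estimators that stay valid under misspecification, and Section 4 adapts their idea. Yadlowsky et al. [22] study Rosenbaum's model.

For continuous exposures, our main model is the infinitesimal model of Marmarelis et al. [17], who derive approximate bounds for the exposure-response function (ERF). Jeffrey Zhang [23] bounds the average derivative in this model, which corresponds to an infinitesimal shift. Dalal and Tchetgen Tchetgen [5] bound the ERF using restrictions on pairs of levels. A different model restricts a density ratio [2, 11, 14], and Appendix B shows that its ERF bounds do not carry over to shifts. Other approaches restrict explained variation [4] or the smoothness of counterfactual means [24]. In the latter setting, Junzhe Zhang also finds that two-point bounds can be loose.

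The closest work on policies is that of Levis et al. [16]. They show that under confounding the coupling of natural and assigned exposures matters, and they use optimal transport to design policies with narrow bounds. To our knowledge, sharp bounds for finite shifts in the models studied here were not known.

Our main tool comes from differential privacy. Assumption 2.2 is formally metric privacy [3], and our extremal confounder is the Laplace mechanism [10]. The curve (4) appears as a group-privacy limit in Dong, Roth and Su [7].

## 2 Problem Statement: The Effect of an Exposure Shift under Confounding

A unit has covariates $X$, an exposure $A$ and an outcome $Y\ge0$. The exposure lies in a convex Borel set $\mathcal A\subset\mathbb R^k$ with a norm $\|\cdot\|$. All spaces are standard Borel, and all functions and kernels are measurable.

Let $S(y|x,a)=P(Y>y\mid X=x,A=a)$. Write $\mu(x,a)$ for the corresponding mean and $q(v|x,a)$ for the quantile function, so that $q(v)>y$ exactly when $v>1-S(y)$. We fix one version of $S$. For cutoffs, one would take a version that is weakly continuous in $a$. Such a convention is needed even without confounding.

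A *world* consists of a latent variable $U$, its conditional laws $P_{x,a}$ given $(X,A)=(x,a)$, and a function $f\ge0$ that defines the potential outcomes
$$Y^a=f(X,a,U).$$
A model in which $Y^a$ is independent of $A$ given $(X,U)$ takes this form once independent noise is appended to $U$.

**Exposure shifts.** A shift draws $\tilde A\in\mathcal A$ from a kernel given $(X,A)$, independently of $U$. As in [21], it is described by the pairs $(A,\tilde A)$. The distance moved is $D=\|A-\tilde A\|$. A shift of a scalar exposure is a *reduction* if $\tilde A\le A$. The main examples are the cutoff $\min(A,c)$ and the percent reduction $cA$, with $A>0$ and $0<c<1$.

**The estimand of interest.** The SRF is $\psi=E[Y^{\tilde A}]$. Without confounding it equals $\psi_0=E[\mu(X,\tilde A)]$. The ERF at level $b$ is the case $\tilde A\equiv b$.

**Partial identification.** Fix $\gamma>0$. We consider the worlds that satisfy two assumptions.

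**Assumption 2.1 (Compatibility).** $P_{x,a}\{f(x,a,U)>y\}=S(y|x,a)$ for all $x,a,y$.

**Assumption 2.2 (Bounded confounding).** $P_{x,a}(B)\le e^{\gamma\|a-b\|}P_{x,b}(B)$ for all $x,a,b$ and all events $B$.

When positive densities exist, Bayes' rule turns Assumption 2.2 into
$$\frac{p(a|x,u)/p(b|x,u)}{p(a|x)/p(b|x)}\le e^{\gamma\|a-b\|}.$$
Thus learning $U$ changes the odds of one level against another by at most a factor $e^\gamma$ per unit of exposure. Let $\overline\psi_\gamma$ be the supremum of $\psi$ over these worlds.

**Calibrated shifts.** A shift is *calibrated* if there are a function $\ell(x,a)$ that is 1-Lipschitz in $a$, and a sign $\sigma(x,b)\in\{-1,1\}$, such that
$$\sigma(X,\tilde A)\{\ell(X,A)-\ell(X,\tilde A)\}=D\quad\text{almost surely.}\tag{1}$$
The following shifts are calibrated.

1. Every reduction, even a random or covariate-dependent one, with $\ell=a$ and $\sigma=1$. For several pollutants and the norm $\sum_j|a_j|$, the function $\ell=\sum_ja_j$ covers all coordinatewise reductions.
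2. Every one-to-one deterministic shift of a scalar exposure. Take $\ell=a$, and let $\sigma(x,b)$ record the side from which $b$ is reached.
3. Moving each unit to a nearest point of a closed set, with $\ell$ the distance to that set and $\sigma=1$. A one-point set gives the ERF.
4. For compact $\mathcal A$, every shift that, given $X$, minimizes $E[D|X]$ among couplings of its marginals. We verify this in Section 3.2.

## 3 Bounding SRFs with a Laplace Confounder

**Additional notation.** Let $G$ be the distribution function of the standard Laplace density $e^{-|z|}/2$. Then
$$G^{-1}(s)=\log(2s)\ \text{ for } s\le\tfrac12,\qquad G^{-1}(s)=-\log(2-2s)\ \text{ for } s\ge\tfrac12.\tag{2}$$
For real $t$, let $g_t(s)=G(G^{-1}(s)+t)$, with $g_t(0)=0$ and $g_t(1)=1$. Our bounds are
$$\psi^\pm_\gamma=E\int_0^\infty g_{\pm\gamma D}\big(S(y|X,\tilde A)\big)\,dy.\tag{3}$$
We have $g_{-t}(s)=1-g_t(1-s)$, and for $t\ge0$,
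$$g_t(s)=\begin{cases}e^ts,& s\le e^{-t}/2,\\ 1-e^{-t}/(4s),& e^{-t}/2\le s\le 1/2,\\ 1-e^{-t}(1-s),& s\ge1/2.\end{cases}\tag{4}$$
Hence, for $t\ge0$, the function $g_t$ is concave and continuously differentiable, and $g_t'$ is $4e^{2t}$-Lipschitz. Also $\partial_tg_t=\min(g_t,1-g_t)$, which is $\frac12$-Lipschitz in $t$. So for all real $t$,
$$|g_t(s)-s-t\min(s,1-s)|\le t^2/4.\tag{5}$$

### 3.1 Sharp Bounds for Calibrated Shifts

**Theorem 1.** *Consider the worlds satisfying Assumptions 2.1 and 2.2.*

1. *In every such world, for every shift and every $y$,*
$$g_{-\gamma D}\big(S(y|X,\tilde A)\big)\le P(Y^{\tilde A}>y\mid X,A,\tilde A)\le g_{\gamma D}\big(S(y|X,\tilde A)\big).\tag{6}$$
*In particular, $\psi^-_\gamma\le\psi\le\psi^+_\gamma$.*
2. *For each pair $(\ell,\sigma)$, a single world attains the upper bound in (6) for all $y$ and all shifts calibrated by that pair. Another world does the same for the lower bound.*
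3. *For a calibrated shift with $\psi_\gamma^+<\infty$, the possible values of $\psi$ are exactly $[\psi^-_\gamma,\psi^+_\gamma]$.*

*Proof.* We proceed in two steps.

*Step 1: validity.* Fix $x,a,b,y$ and put $t=\gamma\|a-b\|$. Let $B=\{u:f(x,b,u)>y\}$ and
$$s(r)=P_{x,\,b+r(a-b)}(B),\qquad 0\le r\le1.$$
Then $s(0)=S(y|x,b)$, and $s(1)$ is the probability in (6) at $(X,A,\tilde A)=(x,a,b)$.

If $s(0)\in\{0,1\}$, Assumption 2.2 makes $s$ constant. Otherwise, applying that assumption to $B$ and its complement shows that $\log s$ and $\log(1-s)$ are $t$-Lipschitz. By (2),
$$|G^{-1}(s(r))-G^{-1}(s(r'))|\le t|r-r'|$$
whenever $s(r)$ and $s(r')$ are on the same side of $1/2$. If $s(0)$ and $s(1)$ are on opposite sides, choose $r$ with $s(r)=1/2$ and add the inequalities for $(0,r)$ and $(r,1)$. In both cases $|G^{-1}(s(1))-G^{-1}(s(0))|\le t$, which is (6). Integrating over $y$ gives the bounds on $\psi$.

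*Step 2: attainment.* Take any 1-Lipschitz $\ell$, any sign function $\sigma$, and any $\alpha:\mathcal A\to[0,1]$. Let $\zeta$ be standard Laplace and $U_2$ uniform on $(0,1)$, independent of each other and of $(X,A)$. Set
$$U_1=\gamma\,\ell(X,A)+\zeta,\qquad U=(U_1,U_2).$$
The conditional density of $U_1$ is $\frac12e^{-|u-\gamma\ell(x,a)|}$, so Assumption 2.2 follows from the triangle inequality.

Let $\tau_b=1$ if $U_2\le\alpha(b)$ and $\tau_b=-1$ otherwise. Define
$$f(x,b,U)=q\Big(G\big(\tau_b\,\sigma(x,b)\{U_1-\gamma\ell(x,b)\}\big)\,\Big|\,x,b\Big).$$
Put $t=\gamma\sigma(x,b)\{\ell(x,a)-\ell(x,b)\}$. Under $P_{x,a}$, and given $U_2$, the argument of $G$ is a standard Laplace variable plus $\tau_bt$. By symmetry, $P\{G(\zeta+t)>1-s\}=g_t(s)$. Therefore
$$P_{x,a}\{f(x,b,U)>y\}=\alpha(b)\,g_t\big(S(y|x,b)\big)+\{1-\alpha(b)\}\,g_{-t}\big(S(y|x,b)\big).\tag{7}$$
Taking $a=b$ verifies Assumption 2.1. For a shift satisfying (1), we have $t=\gamma D$ at $(X,A,\tilde A)$. The choices $\alpha\equiv1$ and $\alpha\equiv0$ prove part 2, and the other constant choices prove part 3. ∎

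For reductions, each extremal world has a scalar confounder, and all its potential outcomes are monotone in that confounder in the same direction. Assuming a one-dimensional confounder or rank preservation therefore cannot narrow the bounds.

**Comparison with two-point bounds.** Using Assumption 2.2 only at the levels $a$ and $b$ gives the bound familiar from binary treatments [8], namely
$$\beta_\Lambda(s)=\min\{\Lambda s,\ 1-(1-s)/\Lambda\},\qquad\Lambda=e^t.\tag{8}$$
By (4), $g_t(s)<\beta_\Lambda(s)$ for $e^{-t}/2<s<1/2$. For example, at $\Lambda=4$ and $s=1/5$, the two-point bound is $0.8$ and the sharp bound is $0.6875$. The improvement comes from the levels between $a$ and $b$.

### 3.2 Shifts That Are Not Calibrated

Suppose a scalar level $b$ receives units from both sides. Then (1) forces $\ell$ to have a peak or a valley at $b$. A unit carried across $b$ requires $\ell$ to be monotone there. We now quantify conflicts of this kind.

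Let $\mathcal A$ be compact with diameter $R$, and fix $a_0\in\mathcal A$. Let $\mathcal L$ be the set of 1-Lipschitz functions that vanish at $a_0$. It is compact in the uniform norm. Define the *cut value* $C$ of the shift by
$$\Delta_\ell(x,b)=E[\ell(A)-\ell(\tilde A)\mid X=x,\tilde A=b],\qquad C=E\Big[\max_{\ell\in\mathcal L}E\big\{|\Delta_\ell(X,\tilde A)|\mid X\big\}\Big].$$
Clearly $C\le E[D]$. The inner expectation is measurable in $x$ and continuous on the compact metric space $\mathcal L$. By the measurable maximum theorem [1, Theorem 18.19], it has a measurable maximizer $\ell^*_x$. Let $\sigma^*(x,b)$ be the sign of $\Delta_{\ell_x^*}(x,b)$, taken to be $1$ at zero. Then
$$E\big[\sigma^*(X,\tilde A)\{\ell^*_X(A)-\ell^*_X(\tilde A)\}\big]=C.\tag{9}$$

The integrand in (9) is at most $D$. So if $C=E[D]$, then (1) holds and the shift is calibrated. This verifies example 4, since Kantorovich–Rubinstein duality gives $E[D|X]=\max_\ell E[\ell(A)-\ell(\tilde A)|X]$ for an optimal coupling.

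**Theorem 2.** *Let $\mathcal A$ be compact and $Y\in[0,1]$. Suppose there is a function $m(x,a)$ such that, given $(X,A)=(x,a)$, the events $Y<m(x,a)$ and $Y>m(x,a)$ each have probability $1/2$. Then the following are equivalent:*

1. *the shift is calibrated;*
2. *$\overline\psi_\gamma=\psi^+_\gamma$ for every $\gamma>0$;*
3. *$C=E[D]$.*

*If they fail, then $\psi_\gamma^+-\overline\psi_\gamma\ge c_0\gamma$ for some $c_0>0$ and all small $\gamma$.*

*If $Y$ is Bernoulli$(1/2)$ at every $(x,a)$, then for every shift and $\gamma R\le1$,*
$$\big|\overline\psi_\gamma-\tfrac12-\tfrac12\gamma C\big|\le\tfrac12\gamma^2R^2.\tag{10}$$

*Proof.* We have just shown that 3 implies 1, and Theorem 1 shows that 1 implies 2. It remains to prove the gap when $C<E[D]$, and (10). Assume $\gamma R\le1$.

*Step 1: a world defines a random Lipschitz function.* Fix a world and $x$, and let $\lambda=P_{x,a_0}$. Choose densities $h_a=dP_{x,a}/d\lambda$ for $a$ in a countable dense set containing $a_0$. Outside one null set, they satisfy $h_{a_0}=1$ and $h_a\le e^{\gamma\|a-b\|}h_b$. Thus $h_a(u)=e^{\gamma\ell_u(a)}$, where $\ell_u$ extends to an element of $\mathcal L$.

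Assumption 2.2 makes $a\mapsto P_{x,a}(B)$ continuous. By dominated convergence, the extension is a density of $P_{x,a}$ for every $a$. Since $0\le e^z-1-z\le z^2$ for $|z|\le1$,
$$|h_a(u)-h_b(u)-\gamma\{\ell_u(a)-\ell_u(b)\}|\le\gamma^2R^2.\tag{11}$$

*Step 2: bounding the bias.* A unit moved from $a$ to $b$ contributes
$$\int\{f(x,b,u)-m(x,b)\}\{h_a(u)-h_b(u)\}\,\lambda(du)$$
to $\psi-\psi_0$. We may subtract $m$ because both densities integrate to one. Put $Z=|f(x,b,u)-m(x,b)|$, which is at most 1 for $\lambda$-almost every $u$. By (11), the average contribution given $(X,\tilde A)=(x,b)$ is at most
$$\int Z\,\big\{\gamma|\Delta_{\ell_u}(x,b)|+\gamma^2R^2\big\}\,\lambda(du).\tag{12}$$

Let $\bar D=E[D\mid X=x,\tilde A=b]$, so that $0\le\bar D-|\Delta_{\ell_u}|\le R$. For any $\epsilon>0$,
$$Z|\Delta_{\ell_u}|\le Z\bar D-\epsilon(\bar D-|\Delta_{\ell_u}|)+\epsilon R\,1\{Z<\epsilon\}.$$
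Define
$$M(x,b)=\int Z\,dP_{x,b},\qquad\omega(\epsilon)=E\big[P_{X,\tilde A}(Z<\epsilon)\big].$$
By Assumption 2.1, neither depends on the world. Also $\omega(\epsilon)\to0$ as $\epsilon\to0$, because there is no mass at $m$.

Since $\lambda\le e^{\gamma R}P_{x,b}$, we have $\int Z\,d\lambda\le M+2\gamma R$ and $\lambda(Z<\epsilon)\le3P_{x,b}(Z<\epsilon)$. For each fixed $u$, the average of $|\Delta_{\ell_u}(x,b)|$ over $b$ is at most the maximum that defines $C$. Integrating (12) over $b$ and then over $x$ gives
$$\psi-\psi_0\le\gamma E[D\,M(X,\tilde A)]-\gamma\epsilon\{E[D]-C-3R\omega(\epsilon)\}+3\gamma^2R^2.\tag{13}$$

*Step 3: comparison with the formula.* Because $m$ is a median, $\int\min(S,1-S)\,dy=M$. Hence (5) gives
$$\psi^+_\gamma-\psi_0\ge\gamma E[D\,M(X,\tilde A)]-\gamma^2R^2/4.$$
If $C<E[D]$, choose $\epsilon$ so that the braces in (13) are positive. The gap follows, uniformly over worlds.

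For Bernoulli$(1/2)$ outcomes, take $m=1/2$. Then $Z=1/2$, and (12) gives the upper half of (10). For the lower half, use the world of Theorem 1 with $(\ell^*,\sigma^*)$ and $\alpha\equiv1$. By (5), (7) and (9), it has $\psi\ge\frac12+\frac12\gamma C-\frac14\gamma^2R^2$. ∎

The cut value can encode the maximum cut of any graph. Unless P = NP, therefore, no efficiently computable formula covers all shifts.

**Theorem 3.** *It is NP-hard to compute $\overline\psi_\gamma$ to inverse-polynomial additive accuracy, when the shift and $\gamma$ are inputs. This holds with no covariates, $A$ uniform on an interval, and $Y$ an independent Bernoulli$(1/2)$ variable. The shift may be taken to be deterministic, sending finitely many rational intervals to rational points and fixing all other exposures.*

The proof is in Appendix A.

### 3.3 Sharp Bounds under Rosenbaum's Restriction

Rosenbaum's approach [18] compares two values of the confounder with each other. Its nonparametric form replaces Assumption 2.2 by
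$$P_{x,a}(B)\,P_{x,b}(B')\le e^{\gamma|a-b|}\,P_{x,b}(B)\,P_{x,a}(B')\quad\text{for all }x,a,b,B,B'.\tag{14}$$
The search over all confounders then reduces to a search over one scalar function. For $\kappa(x,a)\in[0,1]$, let $\Phi^\kappa_{x,b\to a}(s)$ be the value at $a$ of the absolutely continuous solution of
$$z'(r)=\gamma\min\big\{(1-\kappa(x,r))\,z(r),\ \kappa(x,r)\,(1-z(r))\big\},\qquad z(b)=s.\tag{15}$$

**Theorem 4.** *Let $\mathcal A$ be a compact interval and let the shift be a reduction. Over the worlds satisfying Assumption 2.1 and (14),*
$$\sup\psi=\sup_\kappa E\int_0^\infty\Phi^\kappa_{X,\tilde A\to A}\big(S(y|X,\tilde A)\big)\,dy.$$
*The infimum is obtained by replacing $\sup_\kappa$ with $\inf_\kappa$, and $\Phi(S)$ with $1-\Phi(1-S)$.*

The proof is in Appendix A. The right side of (15) is at most $\gamma z(1-z)$, with equality when $\kappa=z$. For a binary outcome and a cutoff at $c$, each stratum has only one relevant trajectory, and $\kappa$ can follow it. The sharp upper bound then adds $\gamma(A-c)$ to the log-odds of $\mu(X,c)$ for each unit above the cutoff.

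## 4 Estimating the Bounds

For one-to-one shifts, $\psi_\gamma^+$ is the smallest ordinary SRF in a family of transformed outcomes. It can therefore be estimated with an outcome model and a density-ratio model, such as the two heads of TRESNET.

Let $Y\in[0,1]$ and let $\mathcal A$ have diameter $R<\infty$. Suppose $\tilde A=T_X(A)$ for known one-to-one maps $T_x$. Assume that the density ratio $w=dP_{X,\tilde A}/dP_{X,A}$ of the two joint laws exists and is at most $\bar w$. Put $t(x,b)=\gamma\|T_x^{-1}(b)-b\|$ on the range of $T_x$, and $t=0$ elsewhere.

For any function $s(y|x,a)\in[0,1]$, define
$$H_s=\int_0^1\big[g_t(s)+g_t'(s)\,(1\{Y>y\}-s)\big]\,dy,\qquad\mu_s(x,a)=E[H_s\mid X=x,A=a],$$
where $t$ and $s$ are evaluated at $(X,A)$.

On an independent sample, fit $\hat S\in[0,1]$, an outcome model $\hat\mu$ for $H_{\hat S}$, and a density ratio $\hat w$. Assume the fits are uniformly bounded. The estimator, computed on $n$ new independent units, is
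$$\hat\psi^+=\mathbb P_n\hat\xi,\qquad\hat\xi=\hat\mu(X,\tilde A)+\hat w(X,A)\{H_{\hat S}-\hat\mu(X,A)\}.$$
Let $\xi$ be the same expression at $(S,\mu_S,w)$. With norms taken under the observed law and the fits held fixed, define
$$r_S^2=E\int_0^1(\hat S-S)^2\,dy,\qquad r_\mu=\|\hat\mu-\mu_{\hat S}\|_2,\qquad r_w=\|\hat w-w\|_2.$$

**Theorem 5.** *Under the conditions of this section:*

1. *$\hat\psi^+=\psi^+_\gamma+b_n+O_p(n^{-1/2}+r_\mu r_w)$, where $0\le b_n\le2\bar we^{2\gamma R}r_S^2$. Thus $\hat\psi^+\ge\psi_\gamma^+-o_p(1)$ if either $r_\mu$ or $r_w$ is $o_p(1)$, whatever $\hat S$ is.*
2. *If $r_\mu$ and $r_w$ are $o_p(1)$ and $r_S^2+r_\mu r_w=o_p(n^{-1/2})$, then $\sqrt n(\hat\psi^+-\psi_\gamma^+)$ converges in law to $N(0,\operatorname{Var}\xi)$. This variance is the nonparametric efficiency bound.*

*Proof.* We have $t(X,\tilde A)=\gamma D$ and $\mu_S=\int g_t(S)\,dy$, so $\psi_\gamma^+=E[w\mu_S]$. Concavity of $g_t$ and the Lipschitz bound on $g_t'$ give
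$$0\le\mu_s-\mu_S=\int\{g_t(s)+g_t'(s)(S-s)-g_t(S)\}\,dy\le2e^{2\gamma R}\int(s-S)^2\,dy.$$
Conditionally on the fits,
$$E\hat\xi-\psi_\gamma^+=E[w(\mu_{\hat S}-\mu_S)]+E[(\hat w-w)(\mu_{\hat S}-\hat\mu)].\tag{16}$$
The first term is $b_n$, and the second is at most $r_\mu r_w$ in absolute value. Since $\hat\xi$ is bounded, Chebyshev's inequality proves part 1.

For $z\in\{0,1\}$, the map $s\mapsto g_t(s)+g_t'(s)(z-s)$ is $4e^{2\gamma R}$-Lipschitz. Together with $w\le\bar w$, this gives $\|\hat\xi-\xi\|_2=O(r_S+r_\mu+r_w)$. Under the conditions of part 2, Chebyshev's inequality and (16) yield $\hat\psi^+=\mathbb P_n\xi+o_p(n^{-1/2})$. The central limit theorem gives the limit law.

For efficiency, let $dP_\epsilon=(1+\epsilon h)\,dP$ with $h$ bounded and of mean zero. Apply (16) under $P_\epsilon$, using the nuisance functions of $P$ as the fits. All three errors are $O(\epsilon)$, so $\psi_\gamma^+(P_\epsilon)=E_{P_\epsilon}\xi+O(\epsilon^2)$. Hence $\xi-\psi_\gamma^+$ is the gradient in the nonparametric model. ∎

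Applying the theorem to $1-Y$ handles the lower bound. No density or margin condition on $Y$ is needed, because $g_t$ is continuously differentiable. The two-point curve (8), by contrast, has a kink.

## 5 Main Application: The Effects of Stricter Air Quality Standards

We now specialize the results to the two families of shifts in [21]. This section is analytic and does not reanalyze the restricted Medicare data.

*Cutoffs.* Let $\psi(c)$ be the SRF of $\min(A,c)$, with bounds $\psi^\pm_\gamma(c)$. Comparing two standards requires their joint identified set.

**Corollary 1.** *Let $\mathcal A$ be an interval and suppose $\psi^+_\gamma(c)<\infty$ for all $c\in\mathcal A$. Under Assumptions 2.1 and 2.2, the possible curves $c\mapsto\psi(c)$ are exactly the measurable functions between $\psi_\gamma^-$ and $\psi_\gamma^+$. In particular, if $9,12\in\mathcal A$, the possible values of $\psi(12)-\psi(9)$ are exactly*
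$$\big[\psi_\gamma^-(12)-\psi_\gamma^+(9),\ \ \psi_\gamma^+(12)-\psi_\gamma^-(9)\big].$$

*Proof.* Every possible curve is measurable and lies in the band by Theorem 1. Conversely, use (7) with $\ell=a$ and $\sigma=1$. Under the cutoff $c$, unmoved units have $t=0$, and all moved units have target $c$. So $\psi(c)=\alpha(c)\psi_\gamma^+(c)+\{1-\alpha(c)\}\psi_\gamma^-(c)$, where $\alpha$ is an arbitrary measurable function into $[0,1]$. ∎

*Percent reductions.* All percent reductions share the calibration $\ell=a$, $\sigma=1$. One world therefore attains the entire upper curve, and another attains the entire lower curve. For Poisson counts, (3) becomes
$$\psi_\gamma^\pm=E\sum_{j\ge0}g_{\pm\gamma D}\Big(P\big\{\mathrm{Poisson}(\mu(X,\tilde A))>j\mid X,\tilde A\big\}\Big).$$
This depends only on the outcome mean and the joint law of $(X,A,\tilde A)$.

*A threshold for benefit.* Suppose $Y$ indicates death and the observed risk is $\mu(x,a)=\mu_0(x)e^{\theta a}\le1/2$, with $\mu_0>0$ and $\theta>0$. For any reduction and $\gamma\le\theta$, the first case of (4) gives
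$$\psi_\gamma^+=E\big[\mu(X,A)\,e^{(\gamma-\theta)D}\big].$$
Since $\psi_\gamma^+$ increases with $\gamma$, a reduction with $P(D>0)>0$ lowers mortality in every admissible world if and only if $\gamma<\theta$.

## 6 Discussion and Limitations

For the shifts used to evaluate air quality standards, bounded unmeasured confounding has an exact and explicit effect on what can be concluded. For general shifts, the answer depends on how units are paired with their new exposures, and it can be hard to compute.

The results have four limitations.

1. The converse in Theorem 2 assumes no mass at the conditional median, which excludes most count distributions. It also establishes a gap only for small $\gamma$. Theorem 1 has neither restriction.
2. Theorem 5 does not cover cutoffs. Their shifted law has an atom, so the density ratio does not exist and smoothing near the cutoff is needed.
3. Theorem 4 is variational, and we give no general algorithm for the optimal $\kappa$.
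4. The value of $\gamma$ and the scale of the exposure are substantive choices. Every $\gamma$ is compatible with the observed data.

## A Additional Proofs

**Proof of Theorem 3.** We reduce from unweighted maximum cut, which is NP-hard [13]. Take a graph with vertices $1,\dots,N$ and $m\ge1$ edges, and let $A$ be uniform on $[0,2N]$.

*Step 1: the shift.* Consider $n_0=2mN+m$ nominal moves:

- for each vertex $i$, there are $m$ moves from $2i-2$ to $2i-1$ and $m$ moves from $2i$ to $2i-1$;
- for each edge $\{i,j\}$, there is one move from $2i-1$ to $2j-1$.

Put $\eta=1/(8mn_0)$. Give each move its own source interval of length $\eta$, lying within $m\eta$ of its nominal origin. The intervals can be made disjoint by placing those of vertex $i$ on the side facing $2i-1$, and those of edges to the right of their origins.

Send the intervals of vertex $i$ to $2i-1$. Send the interval of the $e$-th edge to $2j-1+e\eta$, so that each edge has its own target. All other units stay fixed and contribute nothing to $C$.

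Each move has both endpoints within $m\eta$ of their nominal positions. So for every $\ell\in\mathcal L$,
$$\Big|\frac{2N}{\eta}E|\Delta_\ell(\tilde A)|-J(\ell)\Big|\le2m\eta n_0=\frac14,$$
where
$$J(\ell)=m\sum_i|\ell(2i-2)+\ell(2i)-2\ell(2i-1)|+\sum_{\{i,j\}}|\ell(2i-1)-\ell(2j-1)|.$$

*Step 2: maximizing $J$.* The increments $u_i=\ell(2i-1)-\ell(2i-2)$ and $v_i=\ell(2i)-\ell(2i-1)$ range freely over $[-1,1]$. Since $J$ is convex in them, some maximizer has all increments equal to $\pm1$.

If $v_i=u_i$, flipping $v_i$ raises the first term by $2m$ and lowers the second by at most $2m$. We may therefore take $v_i=-u_i$ for all $i$. Then $\ell(2i-1)-\ell(0)=u_i$, and
$$\max_\ell J=2mN+2\,\mathrm{MaxCut}.$$

*Step 3: recovering the cut.* Take $\gamma=\eta/(32N^3)$. By (10) with $R=2N$,
$$\Big|\frac{4N}{\gamma\eta}\big(\overline\psi_\gamma-\tfrac12\big)-\max_\ell J\Big|\le\frac12.$$
An approximation of $\overline\psi_\gamma$ within $\gamma\eta/(16N)$ determines the even integer $\max J$ to within $3/4$, and hence exactly. This accuracy is inverse-polynomial in the size of the graph. ∎

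**Proof of Theorem 4.** Let $a_0$ be the left endpoint of $\mathcal A$. We suppress $x$ and $\kappa$ in the notation. The right side of (15) is measurable in $r$, is $\gamma$-Lipschitz in $z$, and vanishes at $z=0$ and $z=1$. By Carathéodory's existence and uniqueness theorem [15], the maps $\Phi_{b\to a}$ form a flow of increasing homeomorphisms of $[0,1]$. Picard iteration shows that they are measurable in $x$.

The proof uses the following inequalities, for $b\le a$:
$$e^{-\gamma\int_b^a\kappa}\,P_b(B)\le P_a(B)\le e^{\gamma\int_b^a(1-\kappa)}\,P_b(B).\tag{17}$$

*Step 1: (14) holds if and only if (17) holds for some $\kappa$.* Combining the upper inequality for $B$ with the lower inequality for $B'$ gives (14) for $b\le a$. Exchanging $B$ and $B'$ gives the other case.

Conversely, assume (14). Taking $B'$ to be the whole space shows that each $\log P_a(B)$ is either $\gamma$-Lipschitz in $a$ or identically $-\infty$. Fix a countable algebra that generates the latent $\sigma$-field. For almost every $a$, the derivatives $\partial_a\log P_a(B)$ exist for all non-null $B$ in this algebra. By (14), any two differ by at most $\gamma$, and the whole space has derivative zero.

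Define $-\gamma\kappa(a)$ to be the infimum of these derivatives, and set $\kappa=0$ at the remaining points. Then $\kappa$ is jointly measurable in $(x,a)$ and takes values in $[0,1]$. Every derivative lies in $[-\gamma\kappa,\gamma(1-\kappa)]$. Integration gives (17) on the algebra, and the monotone class theorem extends it to all events.

*Step 2: validity.* Let $s(a)=P_a(B)$ for any event $B$. Applying (17) to $B$ and to its complement gives, almost everywhere,
$$s'\le\gamma\min\{(1-\kappa)s,\ \kappa(1-s)\}.$$
Gronwall's inequality yields $s(a)\le\Phi_{b\to a}(s(b))$ for $a\ge b$. The events $\{f(x,b,U)>y\}$ and $\{f(x,b,U)\le y\}$ give the upper and lower bounds, respectively.

*Step 3: attainment.* Given $\kappa$, let $U\in(0,1)$ have distribution function $\Phi_{a_0\to a}$ under $P_a$. For $u<u'$, the derivative of $\log P_a((u,u'])$ in $a$ is a difference quotient in $z$ of the right side of (15). It therefore lies in $[-\gamma\kappa,\gamma(1-\kappa)]$. So (17) holds for intervals, hence for all Borel sets, and (14) follows.

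Set $f(x,b,u)=q(1-\Phi_{a_0\to b}(u)\mid x,b)$. Writing $S=S(y|x,b)$,
$$P_a\{f(x,b,U)>y\}=\Phi_{a_0\to a}\big(\Phi_{a_0\to b}^{-1}(S)\big)=\Phi_{b\to a}(S).$$
The case $a=b$ verifies Assumption 2.1, and this world attains the upper expression for the given $\kappa$. The choice $f=q(\Phi_{a_0\to b}(u)\mid x,b)$ attains the lower one. ∎

## B SRF vs ERF under the Density-Ratio Model

Let $P_x$ be the law of $U$ given $X=x$. For $\Lambda>1$, the model of [2, 11, 14] requires
$$\Lambda^{-1}P_x(B)\le P_{x,a}(B)\le\Lambda P_x(B)\quad\text{for all }x,a,B.\tag{18}$$
Its known upper bound for $E[Y^b|X=x]$ is $\int\beta_\Lambda(S(y|x,b))\,dy$, with $\beta_\Lambda$ as in (8). For a percent reduction, the curve must be applied twice.

**Proposition 1.** *Let $\mathcal A=(0,\bar a]$ or $(0,\infty)$, and suppose $A$ has a Lebesgue density given $X$. Let $\tilde A=cA$ with $0<c<1$. Over the worlds satisfying Assumption 2.1 and (18),*
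$$\sup\psi=E\int_0^\infty\beta_\Lambda\big(\beta_\Lambda(S(y|X,\tilde A))\big)\,dy.$$

*Proof.* Applying (18) to $B$ and its complement gives $P_x(B)\le\beta_\Lambda(P_{x,b}(B))$ and $P_{x,a}(B)\le\beta_\Lambda(P_x(B))$. This proves validity.

For sharpness, fix $1<K<\Lambda$ and an integer $j\ge0$. Let $U$ lie on the circle $\mathbb R/\mathbb Z$, and put $\theta(a)=(j+\frac12)\log a/\log c$. Let $P_{x,a}$ have density $h_a$, equal to $K$ on the arc of length $1/(1+K)$ starting at $\theta(a)$ and to $1/K$ elsewhere.

By the Riemann–Lebesgue lemma, the law of $\theta(A)$ modulo 1 given $X=x$ tends to the uniform law as $j\to\infty$. The convergence is uniform over arcs [19, Lemma 2.11]. So the density of $P_x$ tends uniformly to 1. Let $j(x)$ be the least $j$ for which this density lies in $[K/\Lambda,\Lambda/K]$. The density is continuous in $u$, so $j(x)$ is measurable. With this choice, (18) holds.

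If $b=ca$, the arcs of $a$ and $b$ are half a turn apart and hence disjoint. The ratio $h_a/h_b$ takes the values $K^2$, $1$ and $K^{-2}$. The corresponding sets have $P_{x,b}$-probabilities
$$\frac1{K(K+1)},\qquad\frac{K-1}{K(K+1)},\qquad\frac K{K+1}.$$
These are the slopes and lengths of the three linear pieces of $\beta_K\circ\beta_K$.

Order the circle by decreasing $h_{b/c}/h_b$, breaking ties by position. Let $V_b(u)$ be the $P_{x,b}$-probability of the points that precede $u$. Then $V_b(U)$ is uniform under $P_{x,b}$, so $f(x,b,u)=q(1-V_b(u)\mid x,b)$ satisfies Assumption 2.1. Moreover,
$$P_{x,a}\{f(x,ca,U)>y\}=\beta_K\big(\beta_K(S(y|x,ca))\big).$$
Letting $K\uparrow\Lambda$ completes the proof by monotone convergence. ∎

Averaging the conditional ERF bound over the shifted exposure distribution therefore does not give a valid bound for the SRF. For a Bernoulli$(1/2)$ outcome, that average is $1-1/(2\Lambda)$, whereas the sharp bound is $1-1/(2\Lambda^2)$ for every $c<1$. In this example, model (18) gives the same bound however small the reduction is. Under Assumption 2.2, the bounds (3) shrink with the distance moved.
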